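# Guarantees for Variational Covariances and Sequential Design in Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential Bayesian design for sparse linear models replaces the posterior covariance by that of a variational Gaussian, refitted after each measurement. We prove that this procedure is near-optimal. For every sparsity transform, candidate set and noise level, the $M$ measurements it selects carry at least $1-1/e$ times the information attainable by any adaptive policy with exact inference, minus $O(M)$ nats. The constant does not depend on the dimension. If the marginal variances used during inference are wrong by a factor $\kappa$, the loss per measurement is $O(\log (2\kappa M))$. For fixed designs that leave every coefficient uncertain, we also show that the variational covariance and mean are accurate up to constant factors in each direction. This accuracy can fail polynomially for adaptive designs, and the design guarantee is obtained by amortizing the errors over rounds.

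## 1. Introduction

In a sparse linear model (SLM), a signal is observed through noisy linear measurements, and its filter coefficients carry Laplace potentials. Seeger et al. (2009) optimize the measurements by a simple loop: fit a Gaussian to the posterior by a convex variational relaxation, score all candidates with its covariance, measure the best one, and repeat. Seeger (2010) studied this loop with low-rank variance approximations. He proved that inference still converges with PCA variances, observed that the designs tolerate variances that are too small by orders of magnitude, and argued that approximate inference should be judged by the decisions it produces. Whether these decisions are provably good was left open, even with exact Gaussian variances.

Existing theory does not cover this loop. Greedy selection attains a fraction $1-1/e$ of the best *fixed* design if information gains are evaluated accurately (Nemhauser et al., 1978; Krause & Guestrin, 2005). Guarantees against *adaptive* policies use exact posteriors, together with adaptive submodularity (Golovin & Krause, 2011) or a finite hypothesis space (Chen et al., 2015). Song et al. (2015) allow a misspecified covariance for Gaussian signals. Work on the relaxation itself concerns convexity and computation (Nickisch & Seeger, 2009; Seeger & Nickisch, 2011; Papandreou & Yuille, 2011). Accuracy results for variational regression, such as those of Ray & Szabó (2022) and Mukherjee & Sen (2022), treat mean field families under conditions on the design. The obstacle in our setting is feedback. The variational covariance is a nonlinear function of the data, it can be far too large in some directions, and a greedy rule is attracted to those directions.

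We describe the procedure in Section 2 and collect Gaussian comparisons in Section 3. Our main result, in Section 4.1, is that the unmodified procedure competes with the Bayes-optimal adaptive policy, up to the factor $1-1/e$ and a constant number of nats per measurement. The key step is that the variational free energy must rise by almost the full score of each selected measurement, whatever its outcome. In Section 4.2, we show that variance errors enter the guarantee only through their logarithm. In Section 4.3, we prove dimension-free accuracy of the data-dependent covariance and mean for fixed designs. Section 4.4 shows that such accuracy is not available for adaptive designs.

## 2. Variational Inference and Design for Sparse Linear Models

A signal $u\in\mathbb R^n$ is observed as $y=Xu+\varepsilon$, with $X\in\mathbb R^{M\times n}$ and $\varepsilon\sim N(0,I)$. The prior is
$$P(u)\propto\prod\nolimits_{j=1}^q e^{-|s_j|},\qquad s=Bu,$$
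where $B$ has rank $n$ and nonzero rows $b_j^T$. We have absorbed the noise level $\sigma$ and the scales $\tau_j$ of Seeger (2010) into $X$, $y$ and $B$, so that our $\gamma_j$ below is his $\tau_j^2\gamma_j$. The prior covariance is $\Sigma$, and the exact posterior covariance is $\mathrm{Cov}_P$. The letter $C$ denotes universal constants, which may change from line to line.

### 2.1. The Convex Relaxation

For $\gamma>0$ and $\Gamma=\operatorname{diag}\gamma$, let $A(\gamma)=X^TX+B^T\Gamma^{-1}B$. Variational inference minimizes
$$\phi(\gamma)=\log|A(\gamma)|+\mathbf 1^T\gamma+R(\gamma),\qquad R(\gamma)=\min_u\big\{\|y-Xu\|^2+s^T\Gamma^{-1}s\big\}.\tag{1}$$
It returns the Gaussian with covariance $\mathrm{Cov}_Q=A^{-1}$ and mean $u_*=A^{-1}X^Ty$. We write
$$h=Bu_*,\qquad \rho_j=b_j^TA^{-1}b_j,\qquad \ell_j=\rho_j/\gamma_j\in(0,1].$$

By the Cauchy–Binet formula, $|A|$ is a polynomial in the $1/\gamma_j$ with nonnegative coefficients. Hence $\log|A|$ is convex in $\log\gamma$, with gradient $-\ell$:
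$$\log|A(\gamma)|\ge\log|A(\bar\gamma)|-\sum\nolimits_j\ell_j(\bar\gamma)\log(\gamma_j/\bar\gamma_j).\tag{2}$$
In particular, the Hessian of $\log|A|$ in $\gamma$ dominates $\operatorname{diag}(\ell_j/\gamma_j^2)$. The function $R$ is convex, and $\phi$ diverges at the boundary of the orthant and at infinity. So $\phi$ has a unique minimizer (Nickisch & Seeger, 2009), characterized by
$$\gamma_j^2=\rho_j+h_j^2.\tag{3}$$
We also use the least squares duality
$$w^TA(\gamma)^{-1}w=\min\Big\{\|a\|^2+\sum\nolimits_j\gamma_jp_j^2:\ X^Ta+B^Tp=w\Big\}.\tag{4}$$
It shows that $A(\gamma)^{-1}$ is concave in $\gamma$, and that
$$\gamma\le c\gamma',\ c\ge1\quad\Longrightarrow\quad A(\gamma)^{-1}\preceq cA(\gamma')^{-1}.\tag{5}$$

Two special minimizers serve as references. We write $\gamma^0$ for the minimizer without any measurements, and $\gamma^-$ for the minimizer with design $X$ and data $y=0$. In both cases (3) reads $\gamma_j=\ell_j$. Therefore $\gamma^0,\gamma^-\le\mathbf 1$, $\ \mathbf 1^T\gamma^0=n$, and $\mathbf 1^T\gamma^-\ge n-M$. Set
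$$S(\gamma)=(B^T\Gamma^{-1}B)^{-1},\qquad S_0=S(\gamma^0),\qquad V^-=A(\gamma^-)^{-1},$$
$$L(X)=\log|I+XS_0X^T|,\qquad R_0=R(\gamma^0).$$

### 2.2. Sequential Design

Let $\mathcal C\subset\mathbb R^{d\times n}$ be a finite set of candidate blocks, such as the phase encodes in magnetic resonance imaging. In each round, a *policy* appends a block from $\mathcal C$ to $X$, chosen as a function of earlier outcomes and an independent random seed. Its *information* $\mathcal I$ is the mutual information between $u$ and the record of the experiment, computed in the exact model. Let $\mathrm{OPT}_m$ be the supremum of $\mathcal I$ over all policies with $m$ rounds.

The variational score of a candidate is
$$\Delta(X_*)=\log|I+X_*\mathrm{Cov}_QX_*^T|.$$
This would be twice the information gain if the Gaussian were the posterior. The *variational rule* with accuracy $\alpha\in(0,1]$ minimizes (1) for the current data, then selects any candidate whose score is at least $\alpha$ times the largest. The case $\alpha=1$ is the algorithm of Seeger et al. (2009). Smaller values allow approximate scores.

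## 3. Comparison with Gaussian Models

The two lemmas in this section compare the SLM with Gaussian models that do not adapt to the data. They are tools for Section 4, and we claim no priority for them. We use one deep result, the Kannan–Lovász–Simonovits theorem (Bizeul et al., 2026; Balasubramanian & Kasiviswanathan, 2026): there is a universal $c_0\ge1$ such that
$$\operatorname{Var}f(Z)\le c_0\,\|\operatorname{Cov}Z\|\ \mathrm E\|\nabla f(Z)\|^2\tag{6}$$
for every log-concave random vector $Z$ and every locally Lipschitz $f$.

The $\gamma_j^0$ are the $\ell_1$ Lewis weights of $B$ (Lewis, 1978). The comparison argument in part (a) below is familiar from that setting (Cohen & Peng, 2015).

**Lemma 1** *Let $X$ be any design.*

*(a) If $\kappa\ge1$ and $\gamma_j^2\ge\rho_j(\gamma)/\kappa$ for all $j$, then $\gamma\ge\gamma^-/\kappa$. In particular, $\gamma^0\ge\gamma^-$, and $\mathrm{Cov}_Q\succeq V^-$ for every $y$.*

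*(b) $\mathrm{Cov}_P\succeq V^-/4$ for every $y$.*

*(c) $S_0/4\preceq\Sigma\preceq4S_0$.*

*Proof.* (a) Let $r=\min_j\gamma_j/\gamma_j^-$, and suppose that $r<1$. By (5), $\rho_j(\gamma)\ge r(\gamma_j^-)^2$. At the minimizing index, this gives $r^2\ge r/\kappa$.

(b) Let $f_j$ and $\sigma_j$ be the posterior density and standard deviation of $s_j$. Integration by parts on both sides of each hyperplane $s_j=0$ shows that the posterior has Fisher information $X^TX+2\sum_jf_j(0)b_jb_j^T$. Log-concavity gives $f_j\le1/\sigma_j$ (Lovász & Vempala, 2007). By the Cramér–Rao inequality, $\mathrm{Cov}_P\succeq A(\gamma)^{-1}$ for $\gamma_j=\sigma_j/2$. Thus $\gamma_j^2\ge\rho_j(\gamma)/4$, and we apply (a) and (5).

(c) The lower bound is (b) without measurements. For the upper bound, let $\nu$ be the law on $(0,\infty)$ with $\int e^{-ts^2/2}\nu(dt)=e^{-|s|}$. Comparing Laplace transforms shows that, for $g\ge0$,
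$$\int t\,g(t)\,\nu(dt)=\int\!\!\int_0^\infty g(t+a)\,(2\pi a)^{-1/2}\,da\ \nu(dt).$$
The prior is a mixture of Gaussians $N(0,S)$, where $S=(\sum_jT_jb_jb_j^T)^{-1}$ and $T$ has law proportional to $|S|^{1/2}\prod_j\nu(dT_j)$. Let $v_j=b_j^TSb_j$. Adding $a$ to $T_j$ divides both $|S|$ and $Sb_j$ by $1+av_j$. Hence
$$\mathrm E\big[T_j(w^TSb_j)^2\big]=\mathrm E\Big[(w^TSb_j)^2\int_0^\infty\frac{(2\pi a)^{-1/2}\,da}{(1+av_j)^{5/2}}\Big]=\frac{4}{3\sqrt{2\pi}}\,\mathrm E\frac{(w^TSb_j)^2}{\sqrt{v_j}}\ge\frac{(w^T\Sigma b_j)^2}{2\sigma_j}.$$
Here $\sigma_j^2=\mathrm Ev_j$ is the prior variance of $s_j$, and the last step is Cauchy–Schwarz. The left sides sum to $w^T\Sigma w$. So $\Sigma\succeq\frac12\Sigma S(\sigma)^{-1}\Sigma$, that is, $\Sigma\preceq2S(\sigma)$. With $r=\max_j\sigma_j/\gamma_j^0$, we obtain $\Sigma\preceq2rS_0$, and then $\sigma_j^2\le2r(\gamma_j^0)^2$. Therefore $r\le2$. ∎

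The next proof uses stochastic localization, driven by a third moment bound as in Eldan (2013) and Letwin (2026). We derive the form of this bound that we need by the Bochner method (see Barthe & Klartag, 2019).

**Lemma 2** *Every policy that takes $M$ rows satisfies $\mathrm ER_0\le CM$ and $|2\mathcal I-\mathrm EL(X)|\le CM$.*

*Proof.* Consider a density $e^{-U}\propto P(u)\exp(\theta^Tu-u^TJu/2)$, where $J\succeq0$, with mean $\mu$ and covariance $V$. For $x\in\mathbb R^n$, let
$$\Theta=V^{-1/2}\,\mathrm E\big[x^T(u-\mu)\,(u-\mu)(u-\mu)^T\big]\,V^{-1/2}.$$
We first show that
$$\|\Theta\|_F^2\le4c_0\,x^T(V-VJV)x.\tag{7}$$
We may replace $|s_j|$ by $(s_j^2+\eta^2)^{1/2}$ and let $\eta\to0$ at the end. After an affine change of variables, $\mu=0$ and $V=I$. Let $\mathcal L=\sum_i\partial_i^2-\nabla U\cdot\nabla$. There are compactly supported smooth functions $g_k$ with $-\mathcal Lg_k\to x^Tu$ in $L^2$ (Barthe & Klartag, 2019, proof of Proposition 10). For $v_k=\nabla g_k$, integration by parts gives $\mathrm Ev_k\to x$. Bochner's formula gives
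$$\mathrm E(\mathcal Lg_k)^2=\mathrm E\|\nabla v_k\|_F^2+\mathrm E\,v_k^T(\nabla^2U)v_k\ge\mathrm E\|\nabla v_k\|_F^2+(\mathrm Ev_k)^TJ(\mathrm Ev_k).$$
So $\limsup\mathrm E\|\nabla v_k\|_F^2\le x^T(I-J)x$. Applying (6) to the components of $v_k$,
$$\|\Theta\|_F^2=\mathrm E[(x^Tu)(u^T\Theta u)]=\lim_k2\,\mathrm E[(\Theta u)^T(v_k-\mathrm Ev_k)]\le2\|\Theta\|_F\sqrt{c_0\,x^T(I-J)x}.$$
This proves (7). It also shows that $VJV\preceq V$, so $\operatorname{tr}JV\le\operatorname{rank}J$.

Now choose coordinates with $\Sigma=I$. For $t\in(i-1,i]$, let $x_t$ be the $i$-th row chosen by the policy. Realize $y_i$ as the increment over this interval of $dY_t=x_t^Tu\,dt+dW_t$, where $W$ is a Brownian motion. The posterior at time $t$ has the form above, with $J_t=\int_0^tx_{t'}x_{t'}^T\,dt'$. At $t=M$ it equals the posterior given the discrete data. In terms of the innovation process $\bar W$, the filtering equations are
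$$d\mu=Vx\,d\bar W,\qquad dV=V^{1/2}\Theta V^{1/2}\,d\bar W-Vxx^TV\,dt.$$
Moreover, $2\mathcal I=\mathrm E\int_0^Mx^TVx\,dt$, also in the presence of feedback (Kadota et al., 1971). The rows are bounded, and all posterior moments are bounded in every $L^p$ by Jensen's inequality. Together with (7), this makes the stochastic integrals below true martingales.

Let $D=\mathrm E\|\mu_M\|^2=n-\mathrm E\operatorname{tr}V_M=\mathrm E\int\|Vx\|^2dt$, and let $\Lambda=\mathrm E\log|I+J_M|$. Itô's formula and (7) give
$$\mathrm E\int x^T(V-VJV)x\,dt=\mathrm E\operatorname{tr}J_MV_M\le M,$$
$$-\mathrm E\log|V_M|=2\mathcal I+\tfrac12\,\mathrm E\int\|\Theta\|_F^2\,dt\le2\mathcal I+2c_0M.$$
Since $\log|(I+J)V|\le\operatorname{tr}[(I+J)V]-n$, it follows that
$$D+\Lambda\le2\mathcal I+(1+2c_0)M.$$
For the other direction, set $N=I/2+J$. Then
$$2x^TVx\le x^TN^{-1}x+x^TVNVx\le x^TN^{-1}x+\tfrac12\|Vx\|^2+x^TVx.$$
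Integrating,
$$2\mathcal I\le\mathrm E\log|I+2J_M|+D/2\le\Lambda+M\log2+D/2.$$
The two bounds imply $D\le CM$ and $|2\mathcal I-\Lambda|\le CM$. By Lemma 1(c), $|\Lambda-\mathrm EL(X)|\le M\log4$ and $R_0\le\|y-X\mu_M\|^2+4\|\mu_M\|^2$. Finally, $y-X\mu_M$ is the posterior mean of $\varepsilon$, so $\mathrm E\|y-X\mu_M\|^2\le M$. ∎

## 4. Consequences of the Variational Approximation

### 4.1. Near-Optimality of the Variational Rule

Let $\phi_0^*$ be the minimum of (1) without measurements, and define the free energy of the data as $\Phi(X,y)=\min_\gamma\phi(\gamma)-\phi_0^*$. A new measurement may move the minimizer far. The following lemma shows that this move can undo only a bounded part of the measurement's score.

**Lemma 3** *Let $(X_+,y_+)$ be obtained from $(X,y)$ by appending a block $X_*$ with $d$ rows and an arbitrary outcome. Then*
$$\Phi(X_+,y_+)\ge\Phi(X,y)+\Delta(X_*)-d.$$

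*Proof.* Let $\bar\gamma$ minimize $\phi$. Mark quantities for the extended data by $+$, and evaluate $A$, $A_+$, $\ell$, $\ell^+$ at $\bar\gamma$. The function $\mathbf 1^T\gamma+R(\gamma)$ is convex. By optimality, its gradient at $\bar\gamma$ is $(\ell_j/\bar\gamma_j)_j$. Also $R_+\ge R$, and $\log|A_+|=\log|A|+\Delta(X_*)$. For any $\gamma$, put $r_j=\gamma_j/\bar\gamma_j$ and apply (2) to the extended design:
$$\phi_+(\gamma)\ge\phi(\bar\gamma)+\Delta(X_*)+\sum\nolimits_j\big[\ell_j(r_j-1)-\ell_j^+\log r_j\big].$$
Since $\log r_j\le r_j-1$ and $\ell_j^+\le\ell_j$, each bracket is at least $(\ell_j-\ell_j^+)(r_j-1)\ge-(\ell_j-\ell_j^+)$. Finally,
$$\sum\nolimits_j(\ell_j-\ell_j^+)=\operatorname{tr}\big[(A^{-1}-A_+^{-1})B^T\bar\Gamma^{-1}B\big]\le\operatorname{tr}\big[(A^{-1}-A_+^{-1})A\big]=\operatorname{tr}\big[A_+^{-1}X_*^TX_*\big]\le d.$$
∎

Applying the lemma to all of $X$ as a single block gives a lower bound on $\Phi$. Evaluating $\phi$ at $\gamma^0$ gives an upper bound:
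$$L(X)-M\le\Phi(X,y)\le L(X)+R_0.\tag{8}$$

**Theorem 1** *Let $B$ and $\mathcal C$ be arbitrary.*

*(a) For any policy with $t$ rounds, let $\Delta_k$ be the variational score of the block selected in round $k$, at the time of its selection. Then*
$$\Big|\,\mathcal I-\tfrac12\,\mathrm E\sum\nolimits_{k=1}^t\Delta_k\Big|\le C\,td.$$

*(b) For all $t,m\ge1$, the variational rule with accuracy $\alpha$, run for $t$ rounds, attains*
$$\mathcal I\ge\big(1-e^{-\alpha t/m}\big)\,\mathrm{OPT}_m-C\,td.$$

*Proof.* Let $M=td$, and let $\Phi_k$ be the free energy after $k$ rounds, so that $\Phi_0=0$.

(a) Lemma 3 and (8) give $\sum_k\Delta_k\le\Phi_t+M\le L(X)+R_0+M$. For a lower bound, let $\Phi_k^-$ and $\Delta_k^-$ be the free energies and scores for the same blocks, with all outcomes replaced by zero. Evaluating the new criterion at the previous minimizer gives $\Phi_k^-\le\Phi_{k-1}^-+\Delta_k^-$. By Lemma 1(a), $\Delta_k^-\le\Delta_k$. So $\sum_k\Delta_k\ge\Phi_t^-\ge L(X)-M$. Take expectations and apply Lemma 2.

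(b) Let $X^\circ$, with blocks $X_1^\circ,\dots,X_m^\circ$, maximize $L$ over all designs of $m$ candidates, and let $L^\circ=L(X^\circ)$. By Lemma 2, $L^\circ\ge2\,\mathrm{OPT}_m-Cmd$.

Take any data $(X,y)$, with minimizer $\gamma$ and $A=A(\gamma)$. Fischer's determinant inequality gives
$$\sum\nolimits_{i=1}^m\Delta(X_i^\circ)\ge\big(\log|A+X^{\circ T}X^\circ|+\mathbf 1^T\gamma\big)-\big(\log|A|+\mathbf 1^T\gamma\big).$$
The first bracket is at least the criterion (1) for the data $(X^\circ,0)$. By (8), it is therefore at least $\phi_0^*+L^\circ-md$. The second bracket is at most $\phi_0^*+\Phi(X,y)$, because $R\ge0$. Thus
$$\max_{X_*\in\mathcal C}\Delta(X_*)\ge\frac{L^\circ-\Phi(X,y)}m-d.\tag{9}$$
Together with Lemma 3, this yields $L^\circ-\Phi_k\le(1-\alpha/m)(L^\circ-\Phi_{k-1})+2d$. Hence, for every sequence of outcomes,
$$L(X)+R_0\ge\Phi_t\ge\big(1-e^{-\alpha t/m}\big)L^\circ-2td.\tag{10}$$
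By Lemma 2, the left side has expectation at most $2\mathcal I+Ctd$. Insert the lower bound on $L^\circ$, and use $(1-e^{-\alpha t/m})m\le t$. ∎

For $t=m$ and $\alpha=1$, the theorem gives $\mathcal I\ge(1-1/e)\mathrm{OPT}_m-CM$. If candidates cannot be repeated, the same proof applies with the blocks of $X^\circ$ that are still unused.

The factor $1-1/e$ cannot be improved by any polynomial-time rule unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, let $B=I$, let each candidate measure a set of coordinates, and let the noise be exponentially small. The information is then proportional, up to lower order terms, to the number of coordinates covered, and the hardness of maximum coverage applies (Feige, 1998).

In the experiments of Seeger (2010), a design is learned on one image and then used on others. The guarantee covers this protocol. By (10), it holds for $\frac12\mathrm EL(X)$. Lemma 2, applied with $X$ held fixed, transfers it to the information that $X$ provides about an independent signal from the prior.

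### 4.2. Errors in the Marginal Variances

At large scales, the double loop algorithm replaces $\rho$ by an estimate $z$, obtained by PCA, Lanczos iterations or sampling. Its fixed points satisfy $\gamma_j^2=z_j+h_j^2$ in place of (3), where $h=BA(\gamma)^{-1}X^Ty$. Call such a fixed point *$\kappa$-accurate* if
$$\rho_j(\gamma)/\kappa\le z_j\le\kappa\,\rho_j(\gamma)\quad\text{for all }j.$$
Within these limits, the errors may vary arbitrarily with the coefficient, the round and the data.

**Theorem 2** *Suppose that in each round the variational rule takes $\mathrm{Cov}_Q=A(\gamma)^{-1}$ at some $\kappa$-accurate fixed point, $\kappa\ge1$. Then*
$$\mathcal I\ge\big(1-e^{-\alpha t/m}\big)\,\mathrm{OPT}_m-C\,td\,\log(2\kappa td).$$

*Proof.* Fix a round, with current data $(X,y)$ of at most $M=td$ rows. We bound the scores from both sides.

By Lemma 1(a), $\gamma\ge\gamma^-/\kappa$, so $A(\gamma)^{-1}\succeq V^-/\kappa$. Apply (9) to the data $(X,0)$, for which $\Phi\le L(X)$ by (8). This gives
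$$\max_{X_*}\Delta(X_*)\ge\frac{L^\circ-L(X)}m-d-d\log\kappa.\tag{11}$$
We also obtain $\sqrt{z_j}\ge\gamma_j^-/\kappa$.

Next, let $\omega_j=\gamma_j-\sqrt{z_j}\ge0$ and $\Omega=\sum_j\omega_j$. The equation $A(\gamma)u_*=X^Ty$ says that $u_*$ minimizes the convex function $\frac12\|y-Xu\|^2+\sum_j(z_j+s_j^2)^{1/2}$. Compare it with the minimizer $\hat u$ in the definition of $R_0$, writing $\hat s=B\hat u$:
$$\Omega\le\tfrac12\|y-X\hat u\|^2+\sum\nolimits_j\min\big\{|\hat s_j|,\ \hat s_j^2/(2\sqrt{z_j})\big\}.$$
If $\gamma_j^-\ge\gamma_j^0/2$, the $j$-th term is at most $\kappa\hat s_j^2/\gamma_j^0$. The remaining indices have $\sum\gamma_j^0\le2M$, since $\gamma^-\le\gamma^0$ and $\mathbf 1^T(\gamma^0-\gamma^-)\le M$. By Cauchy–Schwarz, they contribute at most $(2MR_0)^{1/2}$. Thus $\Omega\le2\kappa R_0+M$.

Let $\lambda$ be the smallest number with $S(\gamma)\preceq\lambda S_0$, and choose $w$ with $w^TS_0w=1$ and $w^TS(\gamma)w=\lambda$. The vector with entries $p_j=b_j^TS_0w/\gamma_j^0$ satisfies
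$$B^Tp=w,\qquad\sum\nolimits_j\gamma_j^0p_j^2=1,\qquad|p_j|\le1.$$
Moreover, $z_j\le\kappa\,b_j^TS(\gamma)b_j\le\kappa\lambda(\gamma_j^0)^2$. By (4) without measurements,
$$\lambda\le\sum\nolimits_j(\sqrt{z_j}+\omega_j)\,p_j^2\le\sqrt{\kappa\lambda}+\Omega,$$
so $\lambda\le\kappa+2\Omega$. Hence $A(\gamma)^{-1}\preceq(\kappa+2\Omega)A(\gamma^0)^{-1}$, and every candidate satisfies
$$\Delta(X_*)\le L(X_+)-L(X)+d\log(\kappa+2\Omega).\tag{12}$$

By Jensen's inequality and Lemma 2, $\mathrm E\log(\kappa+2\Omega)\le\log(C\kappa M)$. Let $L_k$ be the expectation of $L(X)$ after $k$ rounds. Then (11) and (12) give
$$L^\circ-L_k\le(1-\alpha/m)(L^\circ-L_{k-1})+Cd\log(2\kappa M).$$
We conclude as in Theorem 1. ∎

Thus each order of magnitude of variance error costs a bounded number of nats per measurement, in line with the robustness observed by Seeger (2010).

The dependence on $\log\kappa$ is necessary. Let $B=I$ and $n=2m$. For $j\le m$, offer the row $\sqrt\kappa\,e_j^T$ and let $z_j=\rho_j/\kappa$. For $j>m$, offer $2e_j^T$ and use exact variances. Unmeasured coordinates score $\log2$ in the first group and $\log5$ in the second. In $m$ rounds, the rule with $\alpha=1$ never visits the first group. It gains $O(m)$ nats, while $\mathrm{OPT}_m\ge\frac m2\log\kappa-O(m)$.

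### 4.3. Accuracy for Fixed Designs

We now ask whether $\mathrm{Cov}_Q$ is itself accurate. For a fixed design, let
$$\chi=\max\nolimits_j1/\gamma_j^-\ \ge1.$$
This number does not depend on $y$. It is large if some single coefficient $s_j$ is nearly determined, on the scale of its own potential. It is bounded in two common situations.

- Since $A(\gamma^-)\preceq\chi(\|X\|^2+\|B\|^2)I$, equation (3) gives $\chi\le(\|X\|^2+\|B\|^2)/\min_j\|b_j\|^2$. For wavelet and difference filters with Fourier sampling and fixed hyperparameters, this bound is independent of the resolution.
- If $B=I$ and $X^TX$ is circulant with $M<n$, then $\gamma^-$ is constant by symmetry. So $\chi\le n/(n-M)$ at every noise level.

**Theorem 3** *Let $X$ be fixed, and let $(u,y)$ be drawn from the model. For any fixed $w\ne0$, the variances $v_Q=w^T\mathrm{Cov}_Qw$ and $v_P=w^T\mathrm{Cov}_Pw$ satisfy*
$$\mathrm E\frac{v_Q}{v_P}\le C\chi^2,\qquad\mathrm E\frac{v_P}{v_Q}\le4\chi,\qquad\mathrm E\frac{(w^T(u_*-u))^2}{\min\{v_Q,v_P\}}\le C\chi^7.$$
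*Moreover, for $\delta\in(0,1)$, we have $\mathrm{Cov}_Q\preceq C\chi^2\log^2(6q/\delta)\,\mathrm{Cov}_P$ with probability at least $1-\delta$.*

The main task is a tail bound for each single $\gamma_j$. The criterion is not uniformly strongly convex, so we cannot rely on a Lipschitz bound for its minimizer. We shift one potential instead, and bound the fluctuation of its slope by its response to the shift.

*Proof.* For an offset $o\in\mathbb R^q$, define
$$F(v,\gamma;y,o)=\log|A(\gamma)|+\mathbf 1^T\gamma+\|y-Xv\|^2+\sum\nolimits_i(b_i^Tv+o_i)^2/\gamma_i,$$
and let $G(y,o)=\frac12\min_{v,\gamma}F$. The function $F$ is jointly convex, with positive definite Hessian in $(v,\gamma)$. So $G$ is convex, and both $G$ and the minimizer are smooth. The minimizer satisfies (3) with $h=Bv+o$, and therefore $\gamma\ge\gamma^-$ by Lemma 1(a). Freezing the minimizer gives a quadratic upper bound on $G$ that touches it. Consequently,
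$$0\preceq H:=\nabla^2G\preceq\operatorname{diag}(I,\Gamma^{-1})\preceq\chi I.$$

Translating $v$ shows that $G(Xu+\varepsilon,o)=G(\varepsilon,o+Bu)$. The vector $Z=(\varepsilon,Bu)$ is symmetric and log-concave. Its covariance is at most $4I$, because $B\Sigma B^T\preceq4BS_0B^T\preceq4\operatorname{diag}\gamma^0$.

*Tail of $\gamma_j$.* Fix $j$. For $x\ge0$, let $p(x)$ be the derivative $\partial G/\partial o_j$ at $(y,xe_j)$. It equals $h_j/\gamma_j$ at the corresponding minimizer. So it lies in $(-1,1)$, and it is nondecreasing in $x$. Viewed as a function of $Z$, it satisfies
$$\|\nabla_Z\,p(x)\|^2=(H^2)_{o_jo_j}\le\chi H_{o_jo_j}=\chi\,p'(x).$$
Let $T=4c_0\chi$ and $\lambda\ge1$, and set $f=e^{-\lambda p(x)}$ and $W(x)=\mathrm Ef^2$. Then (6) gives
$$\operatorname{Var}f\le T\lambda^2\,\mathrm E[f^2p'(x)]=-\tfrac12T\lambda\,W'(x).$$
Since $p(0)$ is odd in $y$ and $p(x)\ge p(0)$, we have $f\le1$ with probability at least $1/2$. Mean and median differ by at most one standard deviation, so
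$$W\le2+3\operatorname{Var}f\le2-\tfrac32T\lambda\,W'.$$
As $W(0)\le e^{2\lambda}$, Grönwall's inequality yields $W(x)\le3$ at $x=3T\lambda^2$. At this $x$, Markov's inequality gives $\Pr\{p(x)\le-1/2\}\le3e^{-\lambda}$.

From now on, $\gamma$ denotes the minimizer at offset zero. Suppose that $\gamma_j\ge8x$ and $p(0)\le0$. By (3), $1-p(0)^2=\rho_j/\gamma_j^2\le1/\gamma_j$, so $p(0)\le-3/4$. Write $g(x)=G(y,xe_j)$. Convexity and the quadratic upper bound give
$$x\,p(x)\le g(2x)-g(x)\le g(2x)-g(0)-x\,p(0)\le x\,p(0)+2x^2/\gamma_j.$$
Hence $p(x)\le-1/2$. The case $p(0)\ge0$ is symmetric, so
$$\Pr\{\gamma_j\ge24T\lambda^2\}\le6e^{-\lambda},\qquad\lambda\ge1.\tag{13}$$

*Covariances.* By (13), $\mathrm E\gamma_j\le C\chi\le C\chi^2\gamma_j^-$. Concavity and (5) give $\mathrm E\,\mathrm{Cov}_Q\preceq C\chi^2V^-$. Comparison with the best linear estimator and Lemma 1(c) give
$$\mathrm E\,\mathrm{Cov}_P\preceq(\Sigma^{-1}+X^TX)^{-1}\preceq A(4\gamma^0)^{-1}\preceq4\chi V^-.$$
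The first two claims now follow from the bounds $\mathrm{Cov}_Q\succeq V^-$ and $\mathrm{Cov}_P\succeq V^-/4$, which hold for every $y$. The matrix inequality follows in the same way from (13), with $\lambda=\log(6q/\delta)$ and a union bound.

*Mean.* The error $e=u_*-u$ is the minimizing $v$ for $F(\cdot,\cdot\,;\varepsilon,s)$, where $s=Bu$. It is an odd function of $Z$. Let $a=B\,de+ds$. The second-order term of $F$ at the minimizer is
$$\|d\varepsilon-X\,de\|^2+\sum\nolimits_i\frac{(a_i-h_i\,d\gamma_i/\gamma_i)^2}{\gamma_i}+\tfrac12\,d\gamma^T(\nabla^2\log|A|)\,d\gamma.$$
The derivative of the minimizer is found by minimizing this form over $(de,d\gamma)$, as in linear response calculations (Giordano et al., 2018). Eliminating $d\gamma$ leaves $\|d\varepsilon-X\,de\|^2+a^TNa$ for some matrix $N$. The choice $d\gamma=0$ shows that $N\preceq\Gamma^{-1}\preceq\chi I$. The Hessian bound following (2) shows that $N\succeq\operatorname{diag}(1/\hat\gamma_i)$, where
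$$\hat\gamma_i=\gamma_i+2h_i^2/\ell_i\le2\gamma_i^3/\rho_i\le2\chi^2\gamma_i^3.$$
With $K=(X^TX+B^TNB)^{-1}$, we have $de=K(X^Td\varepsilon-B^TN\,ds)$. Therefore
$$\|\nabla_Z(w^Te)\|^2=w^TK(X^TX+B^TN^2B)Kw\le\chi\,w^TKw\le\chi\,w^TA(\hat\gamma)^{-1}w.$$
By (13), $\mathrm E\hat\gamma_i\le C\chi^5\le C\chi^6\gamma_i^-$. Now (6), concavity and (5) give $\mathrm E(w^Te)^2\le C\chi^7w^TV^-w$. This proves the third claim. ∎

The variances are essential for this result. Seeger (2010) notes that underestimating them moves inference towards MAP estimation, for which the bound on the mean fails. Take $B=I$ and the single row $X=(2,1,\dots,1)$. Then $\chi\to1$ as $n\to\infty$. The MAP estimate explains $y$ by $u_1$ alone, and its mean squared error in this coordinate is of order $n$. By Theorem 3, that of the variational mean is bounded.

### 4.4. Loss of Accuracy under Adaptation

Theorem 1 cannot be deduced from a directionwise bound like Theorem 3. For a fixed design, the many small errors of the variational mean largely cancel. A single adaptive measurement can align them.

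**Proposition 1** *There is $c>0$ such that the following holds for all large $k$. For $B=I$ and $n=k+2$, there is a policy with $k+1$ rows, all of whose designs have $\chi\le5$, and a fixed direction in which $v_Q/v_P\ge c\sqrt k$ with probability at least $1/2$.*

*Proof.* Call the last two coordinates $a$ and $b$. First observe $y_i=u_i+\varepsilon_i$ for $i\le k$. For a constant $Y$ chosen below, let $\mathcal S=\{i:y_i\in[Y,Y+1]\}$. The last row is
$$x=e_a+e_b+k^{-1/2}\sum\nolimits_{i\in\mathcal S}e_i.$$
Then $\|X\|^2\le4$, so $\chi\le5$, and $1/25\le\rho_i\le1$ for $i\le k$.

The variational mean $h$ satisfies $p:=\Gamma^{-1}h=X^T(y-Xh)$, with all $|p_i|<1$. The residual of the last row is therefore $p_a$, and $h_i=y_i-p_i+p_a/\sqrt k$ for $i\in\mathcal S$. For these $i$ we have $\gamma_i\le Y+4$, so
$$1-p_i\ge\frac{1-p_i^2}2=\frac{\rho_i}{2\gamma_i^2}\ge\frac1{50(Y+4)^2}=:2\eta.$$
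On the other hand, $\mathrm E[u_i|y_i]=y_i-1+2\Pr\{u_i<0\,|\,y_i\}$, and this probability decays faster than any power of $y_i$. Fix $Y$ so large that $\mathrm E[u_i|y_i]\le y_i-1+\eta$ for $i\in\mathcal S$. Then $h_i-\mathrm E[u_i|y_i]\ge\eta-k^{-1/2}$ on $\mathcal S$.

Given $y_1,\dots,y_k$, the $u_i$ are independent with variances at most one, and $|\mathcal S|/k$ tends to a positive constant. Hence there is $c'>0$ such that $k^{-1/2}\sum_{i\in\mathcal S}(h_i-u_i)\ge c'\sqrt k$ with probability tending to one. Since the residual $\varepsilon_{k+1}+x^T(u-h)=p_a$ is bounded, it follows that $|h_a+h_b|\ge c'\sqrt k/2$ with probability tending to one.

By symmetry, $\gamma_a=\gamma_b$. The vector $w=e_a-e_b$ satisfies $Xw=0$, so $v_Q=2\gamma_a\ge|h_a+h_b|$. Finally, $\mathrm Ev_P\le\operatorname{Var}(w^Tu)=4$, and Markov's inequality completes the proof. ∎

## 5. Discussion

Our results make precise the view of Seeger (2010) that good decisions do not require uniformly accurate covariances. After adaptive measurements, the variational covariance can be wrong by a polynomial factor. Nevertheless, the scores of the selected measurements add up to the true information within a constant per measurement, and the greedy rule competes with the best adaptive policy. The reason is that the scores and the inference criterion contain the same log determinant, so that overestimated scores are charged to a free energy whose total growth is controlled.

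The results have limits. Theorem 1 says nothing when the best design yields less than a certain constant number of nats per measurement, and we do not know whether a purely multiplicative guarantee holds in that regime. The universal constants have not been optimized. Theorem 2 assumes a bound on the relative variance errors, which PCA and Lanczos estimates do not provide a priori. Theorem 3 depends on $\chi$, and we have not been able to remove this dependence. Finally, expectations are taken under the sparse linear model. Inequality (10) holds for all data, however, including real images, where $R_0$ measures their misfit to the Gaussian reference.
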